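\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Err}{Err}

\title{Stable Algorithms Need Nearly One Parameter per Sample\\ to Memorize Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer networks can be trained to memorize $n$ samples in $\R^d$ once they have about $n$ parameters. We show that this count is close to an algorithmic threshold, which lies well above the threshold for expressive power. Consider fully connected ReLU networks with bounded test loss and moderate total weight, and Gaussian data in the high-dimensional limit. Such networks can fit random labels with $O(n/\log(n/d))$ parameters. However, every algorithm whose hidden weights are Lipschitz in the labels needs $\Omega(n/\log\log(n/d))$ parameters, no matter how large its Lipschitz constant is. The bound is tight up to the $\log\log$ factor.
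\end{abstract}

\section{Introduction}

Neural networks trained by simple local algorithms can fit labels that are pure noise \citep{zhang}. \citet{ge} asked how many parameters this takes. They proved that with polynomial activations, perturbed gradient descent memorizes $n$ samples using $O(n)$ parameters. Later work reached the same count for standard activations, up to logarithmic factors \citep{daniely,belm,mzhong,bombari}.

These results are usually regarded as optimal, since fewer than $n$ parameters cannot fit every real label vector exactly. That argument is about expressive power, and it breaks down once a small error is allowed, because one real parameter can hold many bits. It also leaves untested the belief that motivates the area, namely that extra parameters are what makes \emph{optimization} possible. So it is natural to ask whether there is a range of sizes in which memorizing networks exist but training cannot find them. In this paper we exhibit such a range for two-layer ReLU networks and all stable algorithms. It extends to within a $\log\log$ factor of the mildly overparametrized regime.

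\subsection{Our Results}

We study networks $f(x)=\sum_{k\le m}a_k(w_k^Tx)_+$ with $\|w_k\|\le1$, which have about $md$ parameters. Inputs and labels are independent standard Gaussians. We let $d\to\infty$ with $m$ and $n/d$ fixed, and think of both as large. An algorithm is \emph{stable} if changing the labels by $\delta$ in root mean square moves the hidden weights by at most $L\delta$, where $L$ is any constant independent of $d$. This is the standard type of algorithm against which hardness is proved for random optimization problems.

\begin{theorem}[Informal]\label{thm:inf1}
If a stable algorithm reaches training loss $1/2$ with a network that has bounded test loss and total weight $\|a\|_1\le(n/d)^{0.9}$, then $md=\Omega(n/\log\log(n/d))$. The implied constant does not depend on $L$.
\end{theorem}

The zero network has training loss $1$, so the theorem rules out even partial memorization. The algorithm may spend unlimited time on the unlabeled inputs and on choosing the output layer. We assume nothing about the geometry of the neurons, which may be linearly dependent or nearly cancel each other. The formal statement is Theorem~\ref{thm:main}.

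Two simpler results show that this is an algorithmic barrier, and that its location is nearly exact.

\begin{theorem}[Informal]\label{thm:inf2}
Networks with all the properties in Theorem~\ref{thm:inf1} exist with $md=O(n/\log(n/d))$. A stable algorithm finds one with $md=O(n)$.
\end{theorem}

Thus these networks can store order $\log(n/d)$ labels per parameter, while stable training stores at most order $\log\log(n/d)$. We do not remove the remaining $\log\log$ factor, nor the conditions on test loss and weight. For comparison, any network that fits the labels has weight $\Omega(\sqrt{n/d})$ by the usual Rademacher bound, so we allow almost the square of the minimum.

\subsection{Related Works}

\paragraph{Memorization with Few Parameters} \citet{baum} and \citet{belm} construct memorizing networks with $O(n/d)$ neurons in polynomial time. \citet{daniely}, \citet{mzhong} and \citet{bombari} analyze the kernel regime with $n$ parameters up to logarithms. Very deep networks can be built with far fewer parameters \citep{vardi}. None of these works separates what exists from what can be found.

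\paragraph{Storage Capacity} \citet{md} bounded the number of labels per weight in two-layer threshold networks by $O(\log m)$, and \citet{sakurai} attained this order on specially placed inputs. Replica calculations for random inputs appear in \citet{mz95} and \citet{no}. The latter also observe numerically that gradient methods stall at a constant load below the predicted capacity. Our existence result is a standard second moment argument, included to make the gap self-contained.

\paragraph{Barriers for Stable Algorithms} Lower bounds against stable algorithms began with the overlap gap property \citep{gs,gjw}. They are known for binary perceptrons \citep{gkpx,ghls}. \citet{hs} found the exact limit of Lipschitz algorithms for mean field spin glasses, matching the Hessian algorithm of \citet{subag}. \citet{mzhou24} and \citet{hss} relate algorithmically reachable projections of a Gaussian point cloud to stochastic control.

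From these works we take the idea of revealing the input gradually and charging each step to a Hessian. Our Lemma~\ref{lem:w2} is a variant of the Wasserstein bounds of \citet{mzhou22}. The new difficulty is to bound the resulting control problem with the right dependence on the width, when the neurons are arbitrarily correlated. This is done in Lemma~\ref{lem:scales}.

\section{Preliminaries}

\subsection{Notations}
For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For $A\succeq0$ we write $\|v\|_A^2=v^TAv$. The standard normal density is $\varphi$. The letters $C,c$ denote positive absolute constants that may change from line to line.

We fix $m\ge1$ and $\alpha\ge16$, and set
\[n=\lceil\alpha d\rceil,\qquad \nu=\alpha+m.\]
The terms $o(1)$ and ``with high probability'' refer to $d\to\infty$.

\subsection{Network Architecture}
The inputs $x_i\sim N(0,I_d)$ and labels $y_i\sim N(0,1)$ are independent, and $X\in\R^{n\times d}$ has rows $x_i^T$. As in \citet{ge}, there are no biases and the loss is the square loss. For $W=[w_1,\dots,w_m]$ with $\|w_k\|\le1$ and $a\in\R^m$, let
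\[f(x)=\sum_{k=1}^ma_k(w_k^Tx)_+,\qquad \Err(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad \|f\|^2=\E_{x\sim N(0,I)}f(x)^2.\]
The test loss is $1+\|f\|^2$. We say that $f$ \emph{$B$-memorizes} the data if $\Err(f)\le1/2$, $\|f\|\le B$ and $\|a\|_1\le\alpha^{0.9}$.

\subsection{Stable algorithms}
An algorithm maps $X$, $y$ and an independent random seed to hidden weights $W$ with $\|w_k\|\le1$. The output layer may then be chosen in any way.

\begin{definition}[Stability]
An algorithm is stable if there is a constant $L$, possibly depending on $m$ and $\alpha$, with the following property. With high probability over $X$ and the seed,
\[\|W(y)-W(y')\|_F\le L\|y-y'\|/\sqrt n\]
for all $y,y'$ in a set of probability $1-o(1)$.
\end{definition}

By Kirszbraun's extension theorem, followed by projecting each column onto the unit ball, we may assume that the inequality holds for all $y,y'$.

For example, consider the update $W\leftarrow\gamma W+\frac1nX^T\Psi(XW,y)+\text{noise}$, followed by the same projection, where $\Psi$ acts on rows and is Lipschitz. Since $\|X\|\le3\sqrt n$ with high probability, any number of such steps that does not grow with $d$ is stable. This includes noisy gradient descent with weight decay and arbitrary fixed step sizes, when residuals are clipped and the derivative of the ReLU is smoothed at any fixed scale. The definition does not cover all polynomial time algorithms.

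\section{Warm-up: Two Ways of Fitting Random Labels}\label{sec:warm}

In this section we state the two halves of Theorem~\ref{thm:inf2}. The proofs are in Appendix~\ref{app:warm}. The first half uses a single Hebbian step.

\begin{theorem}[A stable algorithm]\label{thm:alg}
For $m\ge4$, there is a stable algorithm whose network satisfies, with high probability,
\[\Err(f)\le C(\alpha/m+1/\alpha),\qquad\|f\|^2\le C\alpha/m,\qquad\|a\|_1\le C\sqrt\alpha.\]
\end{theorem}

For the second half, we combine four nearly parallel ReLUs into a function supported on a wedge of angle $\tau$. There are about $\tau^{-d}$ essentially different wedges, so the choice of one carries $d\log(1/\tau)$ bits.

\begin{theorem}[Smaller networks exist]\label{thm:exist}
For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $m_\varepsilon$ such that the following holds. If $m\ge m_\varepsilon$ and $\alpha\le c_\varepsilon m\ln m$, then with high probability some network with $m$ neurons has $\Err(f)\le\varepsilon$, $\|f\|=1$ and $\|a\|_1\le Cm^{2/3}$.
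\end{theorem}

\section{Lower Bound for Stable Algorithms}\label{sec:lower}

Specifying a direction to accuracy $\tau$ takes $\log(1/\tau)$ scales of precision, with $d$ bits at each scale. Exhaustive search can pool all of these bits. We first show that a stable algorithm has to spend the bits of each scale at that scale. We then show that a ReLU network responds to only $O(\ln\ln\nu)$ scales per neuron on average. The lemmas are proved in Appendix~\ref{app:lower}.

\subsection{Revealing the labels gradually}
Fix $X$ and the seed. Let $y(t)$ be a standard Brownian motion in $\R^n$ with $y(1)=y$, and define
\[W_t=\E[W\mid y(t)],\qquad Q_t=\E[W_t^TW_t],\qquad Q_*=Q_1+\nu^{-4}I,\qquad\Sigma_t=Q_*-Q_t.\]
The path $Q_t$ is Lipschitz and nondecreasing. It records the order in which the algorithm commits to its weights, and $\Sigma_t$ is the uncertainty that remains. Put $s_k(t)^2=(\Sigma_t)_{kk}$. Given $a$, let $f_*=\sum_ka_k(z_k)_+$ with $z\sim N(0,Q_*)$, and write $\|f_*\|^2=\E f_*^2$. Define also
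\[u(t,z)=\sum_ka_k\,\E_{G\sim N(0,1)}\big(z_k+s_k(t)G\big)_+,\qquad H_t(z)=\nabla_z^2u=\diag\Big(\frac{a_k}{s_k}\varphi\Big(\frac{z_k}{s_k}\Big)\Big).\]

A \emph{resolution} is a piecewise continuous path of matrices with $\frac12\Sigma_t\preceq S_t\preceq2Q_*$. Its entropy and its energy are
\[\cE(S)=\int_0^1\tr(S_t^{-1}Q_t')\,dt,\qquad \cD(S)=\int_0^1\E_{z\sim N(0,Q_t)}\tr\big(S_tH_t(z)Q_t'H_t(z)\big)\,dt.\]
The entropy counts the directions and scales that we follow. The energy measures the response of the network at this resolution. Let $\bar y_i$ be $y_i$ clipped to $[-Y,Y]$, where $Y=4\sqrt{\ln\nu}$.

\begin{lemma}[Correlation bound]\label{lem:reduce}
For a stable algorithm, every fixed $a$ with $\|a\|_1=1$, every resolution $S$ and every $\lambda\in[\nu^{-3},\nu^3]$,
\[\E_y\,\frac1n\sum_i\bar y_if(x_i)\le\lambda\,\cD(S)+\frac{C\,\cE(S)}{\alpha\lambda}+C\sqrt{\frac m\alpha}\,\|f_*\|+\frac{C\ln^5\nu}{\alpha}+o(1).\]
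The last term tends to zero in probability over $X$ and the seed, uniformly in $a$, $S$ and $\lambda$.
\end{lemma}

The Lipschitz constant enters only through the $o(1)$ term.

\subsection{A ReLU network has few active scales}
The obvious choice $S_t=\Sigma_t$ has energy at most $\|f_*\|^2$, but its entropy can be of order $m\ln\nu$. This gives no barrier. The key lemma finds a much cheaper resolution.

\begin{lemma}[Few active scales]\label{lem:scales}
For every path $Q_t$ as above and every $a$ with $\|a\|_1=1$, there is a resolution with
\[\cE(S)\le Cm\ln\ln\nu,\qquad\cD(S)\le C\big(\|f_*\|^2+\nu^{-4}\big).\]
\end{lemma}

Hermite degree $\ell$ sees the neurons at angular scale $\ell^{-1/2}$. Suppose a cluster of neurons is much tighter than this scale and much farther than it from all other neurons. The squared norm of the cluster's $\ell$-th moment tensor is then nearly affine in $\ell$, while the ReLU weights the degrees near $\ell$ by $\ell^{-3/2}$. Since $3/2$ lies strictly between $1$ and $2$, the cluster has far less energy at this scale than at a coarser or a finer one. The remaining scales are those at which clusters split, and $m$ neurons can split only $O(m)$ times.

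\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ such that for every stable algorithm, with high probability, simultaneously for all $a\in\R^m$,
\[\frac1n\sum_{i=1}^ny_if(x_i)\le C\sqrt{\frac{m\ln\ln\nu}{\alpha}}\;\|f\|+\frac{C\ln^5\nu}{\alpha}\,\|a\|_1.\]
\end{theorem}

\begin{proof}
By homogeneity take $\|a\|_1=1$. Use the resolution of Lemma~\ref{lem:scales} in Lemma~\ref{lem:reduce}, with
\[\lambda=\frac{\sqrt{m\ln\ln\nu/\alpha}}{\|f_*\|+\nu^{-2}}.\]
This gives the claimed bound in expectation over $y$, with $\bar y$ and $f_*$ in place of $y$ and $f$.

When $\|X\|\le3\sqrt n$, the $m$ numbers $\frac1n\sum_i\bar y_i(w_k^Tx_i)_+$ and the entries of $W^TW$ are $O(n^{-1/2})$-Lipschitz in $y$. So they are within $o(1)$ of their means with high probability. The left side is linear in $a$, so we may remove the expectation for all $a$ at once. Since $\|f\|$ is a continuous function of $a$ and $W^TW$, we also get $\|f_*\|\le\|f\|+\nu^{-2}+o(1)$. Finally, $\|y-\bar y\|\le\nu^{-2}\sqrt n$ with high probability and $\sum_if(x_i)^2\le9n$. Hence undoing the clipping costs at most $3\nu^{-2}$. All these errors are absorbed in the last term.
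\end{proof}

\begin{corollary}[Three regimes]\label{cor}
Let $B\ge1$ and let $\alpha$ be sufficiently large. With high probability:
\begin{enumerate}
\item If $m\ge C\alpha/\ln\alpha$, then some network $B$-memorizes the data.
\item If $m\le c\alpha/(B^2\ln\ln\alpha)$, then for any given stable algorithm, no choice of output layer $B$-memorizes the data.
\item If $m\ge C\alpha$, then a stable algorithm $B$-memorizes the data.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 is Theorem~\ref{thm:exist} with $\varepsilon=1/2$, applied to $\lceil C\alpha/\ln\alpha\rceil$ of the neurons. Item 3 is Theorem~\ref{thm:alg}. In item 2, Theorem~\ref{thm:main} gives $\frac1n\sum_iy_if(x_i)\le1/5$ whenever $\|f\|\le B$ and $\|a\|_1\le\alpha^{0.9}$. Then $\Err(f)\ge\|y\|^2/n-2/5>1/2$.
\end{proof}

\section{Conclusion}
We showed that stable training of a two-layer ReLU network needs nearly one parameter per sample, although networks smaller by an unbounded factor fit the same data. We expect that the $\log\log$ factor can be removed. Other open problems are to drop the conditions on test loss and weight, to allow biases, and to let the width and the number of gradient steps grow polynomially with the dimension.

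\appendix

\section{Standard Tools}
We use the following facts; see \citet{vershynin} and \citet{be}.
\begin{itemize}
\item \emph{Gaussian concentration.} An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2L^2}$.
\item \emph{Hanson--Wright.} For a standard Gaussian vector $g$, we have $|g^TAg-\tr A|\le C(\|A\|_F\sqrt s+\|A\|s)$ with probability at least $1-2e^{-s}$.
\item \emph{Nets.} The unit ball of any norm on $\R^p$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^p$, and so does its unit sphere.
\item \emph{Markov's polynomial inequality.} If $P$ has degree at most $N$ and $|P|\le M$ on an interval of length $\ell$, then $|P'|\le2N^2M/\ell$ there.
\end{itemize}
We always work on the high probability event that $\|X\|\le3\sqrt n$ and $\max_i\|x_i\|^2\le2d$.

\section{Omitted Proofs for Section~\ref{sec:warm}}\label{app:warm}

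\subsection{Proof of Theorem~\ref{thm:alg}}
Let $M=2\lfloor m/4\rfloor$ and $\sigma_k=(-1)^k$, and write $x=(v,\tilde x)\in\R^M\times\R^{d-M}$. With $e_k$ the standard basis of $\R^M$, set
\[\omega_k=\Big(e_k,\ \frac{\sigma_k}{\sqrt{nd}}\sum_jy_j\sgn(v_{jk})\tilde x_j\Big),\qquad f(x)=\frac{2\sqrt\alpha}M\sum_{k\le M}\sigma_k|\omega_k^Tx|.\]
This network has the $2M\le m$ hidden weights $\pm\omega_k/\|\omega_k\|$. The map $y\mapsto\omega_k$ is $3/\sqrt d$-Lipschitz and $\|\omega_k\|\ge1$, so the algorithm is stable. The Gram matrix of the $\omega_k$ tends to $2I$. Since the signs are balanced, this gives the bounds on $\|f\|$ and $\|a\|_1$.

Fix $i$ and separate the term $j=i$ in $\omega_k$. The rest is independent of sample $i$. So jointly in $k$, and jointly with the label $y=y_i$, the preactivations $\omega_k^Tx_i$ converge in law to
\[v_k+\sigma_k\,y\sgn(v_k)/\sqrt\alpha+G_k,\]
where $y$ and all $v_k,G_k$ are independent standard Gaussians. Two different samples have independent limits, and all moments stay bounded. Hence $\Err(f)$ converges in probability to the expected loss in this limit.

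Let $\psi(t)=\E\big||v_1|+t+G_1\big|$. Then $\psi'(0)=1/2$ and $|\psi''|\le1$. Given $y$, the limiting output has variance at most $8\alpha/M$ and mean
\[\sqrt\alpha\,\big(\psi(y/\sqrt\alpha)-\psi(-y/\sqrt\alpha)\big)=y+O(y^2/\sqrt\alpha).\]
This gives the bound on $\Err(f)$. \qed

\subsection{Proof of Theorem~\ref{thm:exist}}
Let $M=\lfloor m/4\rfloor$ and $\tau=M^{-1/9}$, and write $x=(v,v',\tilde x)\in\R^M\times\R^M\times\R^{d-2M}$. For an orthonormal system $U=(u_1,\dots,u_M)$ in $\R^{d-2M}$, put $z_k=u_k^T\tilde x$ and
\begin{align*}
g_k&=(z_k+\tau v_k)_++(z_k-\tau v_k)_+-(z_k+\tau v_k')_+-(z_k-\tau v_k')_+\\
&=(\tau|v_k|-|z_k|)_+-(\tau|v_k'|-|z_k|)_+.
\end{align*}
The $g_k$ are i.i.d.\ and centered, and $\E|g_k|^p$ is of order $\tau^{p+1}$ for $p=2,3,4$. Let $f_U=\sum_kg_k/\sqrt{M\,\E g_1^2}$. Then $\|f_U\|=1$, its total weight is at most $C\sqrt M\tau^{-3/2}\le Cm^{2/3}$, and $\E f_U^4\le4$ for large $M$.

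\paragraph{Two networks are usually almost independent.}
Given $U$ and $U'$, call $k$ \emph{matched} if $1-\ip{u_k,u_k'}^2\le\tau$. For an unmatched $k$, the pair $(z_k,z_k')$ has density at most $\tau^{-1/2}$, so $\E|g_kg_k'|\le C\sqrt\tau\,\E g_1^2$.

Suppose at most $qM$ indices are matched, and condition on $\tilde x$. The pairs $(g_k,g_k')$ are then independent and centered. The conditional variances of $f_U$ and $f_{U'}$ have mean $1$ and variance $O(1/(M\tau))$. Their conditional covariance has expected absolute value at most $q+C\sqrt\tau$. The sum of the normalized third absolute moments has expectation $O(1/\sqrt{M\tau})$. By Lyapunov's theorem, $(f_U(x),f_{U'}(x))$ tends in law to $N(0,I_2)$ as $M\to\infty$ and $q\to0$, uniformly in $U$, $U'$ and $d$.

\paragraph{Choice of constants.}
Take $\theta>0$ with $2\theta+2\sqrt{5\theta}\le\varepsilon/8$. By a Chernoff bound, there are $T\ge1$ and $c_0>0$ such that
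\begin{equation}\label{eq:tail}
\frac1n\sum_iy_i^2\,\mathbf 1\{|y_i|>T\}\le\theta
\end{equation}
fails with probability at most $e^{-c_0n}$. Split $\R$ into $J$ intervals of equal Gaussian measure, called bins, with $J$ so large that the bins meeting $[-T,T]$ have length at most $\sqrt{\varepsilon/8}$. Let $\delta=\min(c_0/5,\varepsilon/100)$, and define
\[\rho(U,U')=J\cdot\Pr_x[f_U(x)\text{ and }f_{U'}(x)\text{ lie in the same bin}]\le J.\]
By the previous paragraph we can fix $q>0$ so that, for large $M$, we have $\rho\le e^\delta$ whenever at most $qM$ indices are matched.

\paragraph{Second moment.}
Draw $U$ and $U'$ independently and uniformly. Given its predecessors, $u_k'$ is uniform on the unit sphere of a subspace of dimension at least $d-3M$. So for large $d$ it is matched with probability at most $\tau^{d/3}$. If $\alpha\ln J\le qM\ln M/30$, it follows that
\[\E\rho(U,U')^n\le e^{\delta n}+J^n2^M\tau^{qMd/3}\le2e^{\delta n}.\]

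Call $U$ good if $\frac1n\sum_if_U(x_i)^4\le5$. Let
\[Z=J^n\Pr_U[U\text{ is good, and }f_U(x_i)\text{ lies in the bin of }y_i\text{ for all }i].\]
Then $\E_yZ=\Pr_U[U\text{ is good}]$, which tends to $1$ in probability, and $\E_{X,y}Z^2\le2e^{\delta n}$. So with high probability over $X$, the Cauchy--Schwarz inequality gives $\Pr_y[Z>0]\ge e^{-3\delta n}$.

If $Z>0$ and \eqref{eq:tail} holds, then some $U$ has $\Err(f_U)\le\varepsilon/8+2\theta+2\sqrt{5\theta}\le\varepsilon/4$. Thus the $n^{-1/2}$-Lipschitz function $y\mapsto\min_U\sqrt{\Err(f_U)}$ is at most $\sqrt\varepsilon/2$ with probability at least $e^{-4\delta n}$. By Gaussian concentration, it is at most $\sqrt\varepsilon/2+\sqrt{8\delta}+o(1)<\sqrt\varepsilon$ with high probability. \qed

\section{Omitted Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Two properties of Gaussian inputs}
We write $\E_i$ for the average over a uniformly random sample index $i$. The first lemma says that preactivations are always close to Gaussian.

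\begin{lemma}\label{lem:w2}
With high probability, for every $V\in\R^{d\times m}$ with $\|V\|_F\le1$, the index $i$ can be coupled with $\tilde z\sim N(0,V^TV)$ so that $\E\|V^Tx_i-\tilde z\|^2\le C\ln^3\nu/\alpha$.
\end{lemma}

\begin{proof}
By the singular value decomposition we may take $V=U\diag(\sigma)$, where $U$ has orthonormal columns and $\sigma_r^2\le1/r$. Let $F(U,\sigma)$ be the $2$-Wasserstein distance between the two laws. It is $4$-Lipschitz in $U$ and in $\sigma$. So it suffices to treat finitely many $\sigma$, and we fix one.

Round each column of $U$ to a $\nu^{-3}$-net of the sphere and apply Gram--Schmidt. This moves $U$ by at most $Cm\nu^{-3}$ in Frobenius norm. Afterwards the first $r$ columns take at most $(3\nu^3)^{dr}$ values.

For fixed $U$, the columns of $XU$ are independent standard Gaussian vectors. Let $F_j$ be the conditional expectation of $F$ given the columns with index less than $2^j$. It depends only on those columns of $U$. Also $F_0=o(1)$, because $m$ is fixed. Given the earlier columns, $F_j-F_{j-1}$ is a centered function of the new ones, with Lipschitz constant $(2^{j-1}n)^{-1/2}$. Gaussian concentration and a union bound over $(3\nu^3)^{d2^j}$ choices give $F_j-F_{j-1}\le C\sqrt{\ln\nu/\alpha}$ for all rounded $U$. Sum over the $O(\ln\nu)$ values of $j$.
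\end{proof}

The second lemma concerns increments that are spread over many directions. It is essential that it loses no logarithm.

\begin{lemma}\label{lem:diffuse}
Fix a constant $L'$. With high probability the following holds for all $P_1,\dots,P_m\in\R^{n\times d}$ with $\|P_k\|\le L'/\sqrt n$. Let $\Gamma_{jk}=\tr(P_j^TP_k)$. For each $i$ there are vectors $q_{i1},\dots,q_{im}\in\R^n$ with Gram matrix $\Gamma$ such that
\[\E_i\sum_k\|P_kx_i-q_{ik}\|^2\le\frac C\alpha\tr\Gamma+o(1).\]
\end{lemma}

\begin{proof}
\emph{Step 1: a uniform bound on quadratic forms.} Fix $r\le m$ and let $K=\lceil\alpha m^2\ln(3\alpha)\rceil$. Consider symmetric $r\times r$ matrices $B_1,\dots,B_n$ with $\|B_i\|\le1$, and $V=[V_1,\dots,V_K]$ with $V_\kappa\in\R^{d\times r}$. Define
\[\Phi_B(V)=\frac1K\sum_{\kappa,i}\big(x_i^TV_\kappa B_iV_\kappa^Tx_i-\tr(V_\kappa B_iV_\kappa^T)\big).\]
We claim that with high probability, for all $B$ and $V$,
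\begin{equation}\label{eq:form}
|\Phi_B(V)|\le\|V\|^2\Big(\frac14\sum_i\|B_i\|_F^2+Crd\Big).
\end{equation}
For fixed $B$ and $\|V\|\le1$, this is a centered quadratic form in $X$. Its matrix has squared Frobenius norm at most $\sum_i\|B_i\|_F^2/K$ and spectral norm at most $1/K$. Hanson--Wright with $s=10drK$ bounds it by $C(rd\sum_i\|B_i\|_F^2)^{1/2}+Crd$.

Take a union bound over a $1/8$-net of $V$'s, of size $17^{drK}$, and a $1/\alpha$-net of $B$'s, of size $(3\alpha)^{nr^2}\le e^{2drK}$. Both nets are in spectral norm. By polarization, the supremum of $|\Phi_B|$ on the unit ball is at most twice its maximum on the net. Rounding $B$ changes $\Phi_B$ and $\sum_i\|B_i\|_F^2$ by at most $Crd$. The AM--GM inequality now gives \eqref{eq:form}.

\emph{Step 2: $r$ orthonormal matrices.} Suppose $P_1,\dots,P_r$ are orthonormal in the Frobenius inner product and have spectral norms $o(1)$. Let $M_i$ be the Gram matrix of $P_1x_i,\dots,P_rx_i$. Let $B_i$ be $M_i-I$ with its eigenvalues clipped to $[-1,1]$.

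Take $V_\kappa=[P_1^Tg_\kappa,\dots,P_r^Tg_\kappa]$ with independent $g_\kappa\sim N(0,I_n)$. Then $\E_g\Phi_B(V)=\sum_i\ip{B_i,M_i-I}$. The matrix $V^TV$ has mean $I$ and entries of variance $o(1)$, so $\E_g\|V\|^2\le2$. Since $\|B_i\|_F^2\le\ip{B_i,M_i-I}$, inequality \eqref{eq:form} gives $\sum_i\ip{B_i,M_i-I}\le Crd$.

Let $\delta_{i,r}$ be the Frobenius distance from $(P_1x_i,\dots,P_rx_i)$ to the nearest orthonormal system. Then $\delta_{i,r}^2=\sum(\sqrt\mu-1)^2$, summed over the eigenvalues $\mu$ of $M_i$. As $(\sqrt\mu-1)^2\le\min(|\mu-1|,|\mu-1|^2)$, we conclude that
\begin{equation}\label{eq:prefix}
\E_i\,\delta_{i,r}^2\le Cr/\alpha.
\end{equation}

\emph{Step 3: the general case.} After an orthogonal change of the index $k$, assume that $\Gamma=\diag(\gamma_1\ge\dots\ge\gamma_m)$. Indices with $\gamma_k<n^{-1/2}$ contribute $o(1)$ for any choice of $q_{ik}$ of the right length, so we discard them. For the others, $P_k/\sqrt{\gamma_k}$ has spectral norm $o(1)$. Hence \eqref{eq:prefix} applies to every prefix of the vectors $p_k=P_kx_i/\sqrt{\gamma_k}$.

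For each $i$ we build one orthonormal system $e_1,e_2,\dots$ that is good for all prefixes. Let $r_j=16^j$, truncated at the number of indices. Suppose $e_1,\dots,e_{r_{j-1}}$ are at Frobenius distance $\varepsilon_{j-1}$ from the corresponding $p_k$. Let $e'$ be the optimal system for the first $r_j$ vectors, and put $\eta=\varepsilon_{j-1}+\delta_{i,r_j}$. The old part of $e'$ is within $\eta$ of $e$. So projecting the new part of $e'$ away from the span of $e$ moves it by at most $\eta$.

The projected vectors have singular values $\sigma\le1$ with $\sum(1-\sigma)^2\le\sum(1-\sigma^2)\le\eta^2$. Making them orthonormal within the complement therefore costs at most $\eta$ again. Thus $\varepsilon_j\le3\varepsilon_{j-1}+3\delta_{i,r_j}$. By \eqref{eq:prefix} and induction, $(\E_i\varepsilon_j^2)^{1/2}\le C4^j/\sqrt\alpha$.

It follows that $\sum_{k\le r}\E_i\|p_k-e_k\|^2\le Cr/\alpha$ for every $r$. Set $q_{ik}=\sqrt{\gamma_k}\,e_k$ and sum by parts against the decreasing weights $\gamma_k$.
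\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}
The martingale $W_t$ is an $L/\sqrt n$-Lipschitz function of $y(t)$, and it is smooth for $t<1$. So its columns satisfy $dw_k=P_k^T\,dy(t)$, where $P_k=P_k(t)\in\R^{n\times d}$ and $\|P_k\|\le L/\sqrt n$. The matrix $\Gamma_{jk}=\tr(P_j^TP_k)$ is bounded, and $\E\Gamma=Q_t'$ by the It\^o isometry. Put $z_i=W_t^Tx_i$ and $p_{ik}=P_kx_i$, so that $dz_{ik}=p_{ik}^T\,dy(t)$.

Let $\chi(t,s)=\E[\bar y_1\mid y_1(t)=s]$. Then $|\chi|\le Y$, $|\partial_s\chi|\le1$ and $\chi(0,0)=0$. Consider the process
\[\Psi_t=\E_i\,\chi(t,y_i(t))\,u(t,z_i).\]
We have $\Psi_0=0$, and $\Psi_1$ is within $Y\nu^{-2}$ of $\E_i\bar y_if(x_i)$. Let $h_k(z_k)$ be the diagonal entries of $H_t(z)$, and put $\theta_{ik}=\chi(t,y_i(t))h_k(z_{ik})$. Since $\partial_tu=-\frac12\sum_kh_kQ'_{kk}$, It\^o's formula gives $\E\Psi_1=\int_0^1\E[\mathcal C_t+\mathcal R_t+\mathcal Z_t]\,dt$, where
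\begin{align*}
\mathcal C_t&=\tfrac12\,\E_i\sum_k\theta_{ik}\big(\|p_{ik}\|^2-\Gamma_{kk}\big),\\
\mathcal R_t&=\E_i\,\partial_s\chi(t,y_i(t))\sum_k\partial_ku(t,z_i)\,(p_{ik})_i,\\
\mathcal Z_t&=\tfrac12\sum_k(\E_i\theta_{ik})(\Gamma_{kk}-Q'_{kk}).
\end{align*}
All three are bounded by constants depending only on $m,\alpha,L$. So we may ignore events of probability $o(1)$. The factor $\E_i\theta_{ik}$ is $O(n^{-1/2})$-Lipschitz in $y(t)$, and $\Gamma_{kk}-Q'_{kk}$ is centered. Hence $\E\mathcal Z_t=o(1)$.

\paragraph{Coupling with Gaussians.}
Apply Lemma~\ref{lem:w2} to the Gaussian vectors $(y_i(t)/\sqrt t,\,x_i)$, with $m+1$ columns. Its failure probability does not depend on $t$. Also $W_t^TW_t=Q_t+o(1)$ by concentration. So with high probability, for any weights $\pi_k\ge0$, we can couple $i$ with independent $\tilde y\sim N(0,t)$ and $\tilde z\sim N(0,Q_t)$ such that
\begin{equation}\label{eq:couple}
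\sum_k\pi_k\,\E\Delta_k^2\le\frac{C\ln^3\nu}\alpha\sum_k\pi_k,\qquad\text{where }\Delta_k=|z_{ik}-\tilde z_k|+|y_i(t)-\tilde y|.
\end{equation}
Below, expectations under this coupling are taken with $y(t)$ fixed. We also use
\begin{equation}\label{eq:log}
\int_0^1\frac{Q'_{kk}}{s_k^2}\,dt=\ln\frac{s_k(0)^2}{s_k(1)^2}\le C\ln\nu.
\end{equation}

\paragraph{The curvature term.}
Let $\mu_k=|a_k|/s_k^2$ and $A=S_t^{-1}/(2\lambda)+2Y\diag(\mu)$. The norm of $A$ is bounded independently of $d$. Apply Lemma~\ref{lem:diffuse} to the matrices $\sum_k(A^{1/2})_{jk}P_k$ and undo the change of variables. We obtain $p_{ik}=q_{ik}+e_{ik}$, where the $n\times m$ matrices $q_i,e_i$ with these columns satisfy
\[q_i^Tq_i=\Gamma,\qquad\E_i\tr(Ae_i^Te_i)\le\frac C\alpha\tr(A\Gamma)+o(1).\]
In this notation, $\mathcal C_t=\E_i\sum_k\theta_{ik}\big(\ip{q_{ik},e_{ik}}+\frac12\|e_{ik}\|^2\big)$.

Use \eqref{eq:couple} with $\pi_k=\mu_k\Gamma_{kk}$, and let $\tilde\theta_k=\chi(t,\tilde y)h_k(\tilde z_k)$ and $\tilde H=H_t(\tilde z)$. We have $|\theta_{ik}|\le2Y\mu_k$ and $|\theta_{ik}-\tilde\theta_k|\le2Y\mu_k\Delta_k$. Therefore
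\begin{align*}
\sum_k\tilde\theta_k\ip{q_{ik},e_{ik}}&\le\frac\lambda2\,\chi(t,\tilde y)^2\tr(S_t\tilde H\Gamma\tilde H)+\frac1{2\lambda}\tr(S_t^{-1}e_i^Te_i),\\
(\theta_{ik}-\tilde\theta_k)\ip{q_{ik},e_{ik}}+\tfrac12\theta_{ik}\|e_{ik}\|^2&\le Y\mu_k\Gamma_{kk}\Delta_k^2+2Y\mu_k\|e_{ik}\|^2.
\end{align*}
Since $\tilde y$ is independent of $\tilde z$ and $\E\chi(t,\tilde y)^2\le1$, we get
\[\mathcal C_t\le\lambda\,\E_{\tilde z}\tr(S_t\tilde H\Gamma\tilde H)+\frac C{\alpha\lambda}\tr(S_t^{-1}\Gamma)+\frac{CY\ln^3\nu}\alpha\sum_k\mu_k\Gamma_{kk}+o(1).\]
The right side is linear in $\Gamma$ with deterministic coefficients, so taking expectations replaces $\Gamma$ by $Q_t'$. By \eqref{eq:log},
\[\int_0^1\E\mathcal C_t\,dt\le\lambda\cD(S)+\frac{C\cE(S)}{\alpha\lambda}+\frac{C\ln^5\nu}\alpha+o(1).\]

\paragraph{The response term.}
Let $\zeta_i\in\R^m$ have entries $(p_{ik})_i$. For any $b\in\R^m$,
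\[\sum_i\ip{b,\zeta_i}^2\le2d\,\Big\|\sum_kb_kP_k\Big\|_F^2=2d\,b^T\Gamma b.\]
Thus $\E_i\zeta_i\zeta_i^T\preceq2\Gamma/\alpha$. In particular, $\zeta_i$ lies in the range of $\Gamma$ and $\E_i\zeta_i^T\Gamma^{+}\zeta_i\le2m/\alpha$, where $\Gamma^+$ is the pseudoinverse.

The function $\partial_ku$ is $|a_k|/s_k$-Lipschitz. Use \eqref{eq:couple} with $\pi_k=|a_k|\sqrt{\Gamma_{kk}}/s_k$, and replace $z_i$ by $\tilde z$. Cauchy--Schwarz gives
\[\mathcal R_t\le\sqrt{\frac{2m}\alpha}\,\Big(\E_{\tilde z}\|\nabla u(t,\tilde z)\|_\Gamma^2\Big)^{1/2}+\frac{C\ln^{3/2}\nu}\alpha\sum_k\frac{|a_k|\sqrt{\Gamma_{kk}}}{s_k}.\]
Along a Gaussian martingale with covariance $Q_t$, the function $u$ is the conditional expectation of $f_*$. Hence $\int_0^1\E\|\nabla u(t,\tilde z)\|^2_{Q'_t}\,dt\le\|f_*\|^2$. By Jensen's inequality and \eqref{eq:log},
\[\int_0^1\E\mathcal R_t\,dt\le\sqrt{2m/\alpha}\,\|f_*\|+C\ln^2\nu/\alpha+o(1).\]
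Adding the three terms proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:scales}}

\paragraph{Tensor form.}
Write $Q_*=\Omega^T\Omega$ with $\Omega$ square, and replace each of $Q_t,\Sigma_t,S_t$ by $\Omega^{-T}(\cdot)\Omega^{-1}$. Now $Q_t+\Sigma_t=I$, and $\cE$ is unchanged. In this subsection, $w_k\in\R^m$ denotes the normalized $k$-th column of $\Omega$, whose norm is absorbed into $a_k$. Thus $\|a\|_1\le2$.

For standard Gaussians $G,G'$ with correlation $\rho$, write $\E[G_+G'_+]=\sum_\ell\kappa_\ell\rho^\ell$, where $\kappa_\ell\ge0$. The second derivative in $\rho$ is the joint density at the origin, $(2\pi\sqrt{1-\rho^2})^{-1}$. So $\kappa_\ell$ is of order $\ell^{-5/2}$ for even $\ell\ge2$, and it vanishes for odd $\ell\ge3$. All degrees below are even and at least $2$.

Put $T_\ell=\sum_ka_kw_k^{\otimes\ell}$. Up to scaling, $\E[h_jh_k]$ is the same joint density at $\rho=w_j^TQ_tw_k$. Expanding in powers of $\rho$ gives
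\[\sum_\ell\kappa_\ell\|T_\ell\|^2\le\|f_*\|^2,\qquad\cD(S)=\sum_\ell\kappa_\ell\,\cD_\ell(T_\ell;S),\]
where
\[\cD_\ell(T;S)=\ell(\ell-1)\int_0^1\ip{T,(S_t\otimes Q_t'\otimes Q_t^{\otimes(\ell-2)})T}\,dt.\]
This is a positive semidefinite quadratic form in $T$, and it is linear and monotone in $S$. For every symmetric tensor $T$,
\begin{equation}\label{eq:basic}
\ell\int_0^1\ip{T,(Q_t'\otimes Q_t^{\otimes(\ell-1)})T}\,dt\le\|T\|^2,\qquad\cD_\ell(T;\Sigma)\le\|T\|^2.
\end{equation}
Indeed, the two left sides are the total increments of $\ip{T,Q_t^{\otimes\ell}T}$ and of $\ip{T,(Q_t^{\otimes\ell}+\ell\,\Sigma_t\otimes Q_t^{\otimes(\ell-1)})T}$. Both lie between $0$ and $\ip{T,(Q_t+\Sigma_t)^{\otimes\ell}T}=\|T\|^2$.

\paragraph{Quiet and active neurons.}
Let
\[N=\lceil10\ln\nu\rceil,\qquad R=N^{16},\qquad\delta_b=R^{-b/2}.\]
\emph{Band} $b\ge0$ consists of the degrees in $[R^b,R^{b+1})$. We measure the distance between neurons by the metric $(1-\ip{w_j,w_k}^2)^{1/2}$. Note that $\min_\pm\|w_j\pm w_k\|$ is at most $\sqrt2$ times this distance.

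For $b\ge3$, a nonempty set of neurons is \emph{isolated} in band $b$ if its diameter is at most $\delta_{b+2}$ and its distance to every other neuron is at least $\delta_{b-2}$. Distinct isolated sets are disjoint. A neuron is \emph{quiet} in band $b$ if it lies in such a set, and \emph{active} otherwise. In bands $0,1,2$ all neurons are active. We split $T_\ell=T_\ell^{\rm q}+T_\ell^{\rm a}$ according to the band of $\ell$.

\begin{lemma}[Quiet neurons carry little energy]\label{lem:quiet}
We have $\sum_\ell\kappa_\ell\|T_\ell^{\rm q}\|^2\le\frac CN(\|f_*\|^2+\nu^{-4})$.
\end{lemma}

\begin{proof}
Fix $\ell$ in a band $b\ge3$, and let $\xi=\nu^{-10}$. Summing over the isolated sets $\mathcal K$ of this band, define
\[g(s)=\sum_{\mathcal K}\ \sum_{k,k'\in\mathcal K}a_ka_{k'}\,|\ip{w_k,w_{k'}}|^s,\qquad s\ge0.\]
If $k$ lies in an isolated set, $k'$ lies outside it, and $j\ge\ell/R$, then $|\ip{w_k,w_{k'}}|^j\le e^{-R/2}\le\xi$. So for even $j\ge\ell/R$,
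\begin{equation}\label{eq:g}
0\le g(j)\le\|T_j\|^2+C\xi,\qquad\text{and}\qquad\|T_\ell^{\rm q}\|^2\le g(\ell)+C\xi.
\end{equation}

The function $g$ is a combination of exponentials $e^{-\theta s}$ with $0\le\theta\le\delta_{b+2}^2\le1/(R\ell)$, and its coefficients have total absolute value at most $4$. So on $[0,R\ell]$ it is within $C\xi$ of its Taylor polynomial $P$ of degree $N$. Let $M=\max_{[0,R\ell]}|P|$ and
\[E_\ell=\sum_{\ell/R\le j\le R\ell}\kappa_j\|T_j\|^2.\]
By Markov's inequality, $|P|\ge M/2$ on a subinterval of length $R\ell/(4N^2)$. This subinterval contains at least $cR\ell/N^2$ even integers $j\ge\ell/R$. Averaging \eqref{eq:g} over them gives
\[M\le CN^2(R\ell)^{3/2}E_\ell+C\xi.\]
Averaging in the same way, we find even $j_1\in[\ell/R,2\ell/R]$ and $j_2\in[3\ell/R,4\ell/R]$ at which $|P|\le C(\ell/R)^{3/2}E_\ell+C\xi$.

Now extrapolate linearly from $j_1,j_2$ to $\ell$. Markov's inequality gives $|P''|\le4N^4M/(R\ell)^2$, so
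\[|P(\ell)|\le R\big(|P(j_1)|+|P(j_2)|\big)+2N^4M/R^2\le CN^6R^{-1/2}\ell^{3/2}E_\ell+CR\xi.\]
Multiply by $\kappa_\ell$ and sum over $\ell$. We have $\sum_\ell E_\ell/\ell\le C\ln R\,\|f_*\|^2$, because each $j$ appears only for $\ell\in[j/R,Rj]$. The lemma follows, since $N^6R^{-1/2}\ln R\le C/N$ and $R\xi\le C\nu^{-4}/N$.
\end{proof}

\begin{lemma}[Active neurons have few representatives]\label{lem:count}
There are sets of neurons $\cL_b$ with $\sum_b|\cL_b|\le15m$, such that every neuron active in band $b$ is within distance $\delta_{b+3}$ of $\cL_b$.
\end{lemma}

\begin{proof}
Choose nested sets $\cN_0\subseteq\cN_1\subseteq\cdots$, where $\cN_b$ is maximal with pairwise distances greater than $\delta_b$. Let $\cL_b$ consist of the points of $\cN_{b+3}$ that are within $\delta_{b+3}$ of a neuron active in band $b$. Bands $0,1,2$ contribute at most $3m$.

Let $b\ge3$ and $p\in\cL_b$. Some other point of $\cN_{b+3}$ is within $2\delta_{b-2}$ of $p$, since otherwise the ball of radius $\delta_{b+3}$ around $p$ would be isolated. So either $p$ or this neighbor lies outside $\cN_{b-3}$. Moreover, any neuron is within $2\delta_{b-2}$ of at most one point of $\cN_{b-3}$. Hence $|\cL_b|\le2|\cN_{b+3}\setminus\cN_{b-3}|$. Each neuron belongs to this difference for at most six values of $b$.
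\end{proof}

\paragraph{A resolution for the active part.}
We begin to follow a representative only when the algorithm has nearly reached its scale. Say that a pair $(p,b)$ with $p\in\cL_b$ has \emph{started} at time $t$ if $\|w_p\|_{\Sigma_t}\le\delta_{b-1}$. Since $\Sigma_t$ decreases, it then stays started. Define
\[\Lambda_t=I+\sum_{(p,b)\text{ started}}\delta_{b+1}^{-2}\,w_pw_p^T,\qquad\hat S_t=\Sigma_t+R^{-3}\Lambda_t^{-1}.\]

\begin{lemma}\label{lem:active}
We have $\cE(\hat S)\le Cm\ln R$, and $\cD_\ell(T_\ell^{\rm a};\hat S)\le C\|T_\ell^{\rm a}\|^2+C\ell e^{-R/4}$ for every $\ell$.
\end{lemma}

\begin{proof}
\emph{Entropy.} Consider the nonnegative potential $\ln\det(I+R^3\Sigma_t^{1/2}\Lambda_t\Sigma_t^{1/2})$. Before any pair is added, it is at most $m\ln(1+R^3)$. Between starting times its derivative is $-\tr(\hat S_t^{-1}Q_t')$. When $(p,b)$ starts, it increases by at most
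\[\ln\big(1+R^3\delta_{b+1}^{-2}\|w_p\|_{\Sigma_t}^2\big)\le\ln(1+R^5).\]
By Lemma~\ref{lem:count}, its total decrease is at most $16m\ln(1+R^5)$.

\emph{Energy.} Write $T=T_\ell^{\rm a}$, let $b$ be the band of $\ell$, and drop the index $t$. Let $\tilde Q=Q\Lambda^{-1}Q$. Since $\Lambda\succeq I$ and $Q+\Sigma=I$,
\[\tilde Q\preceq Q,\qquad\Lambda^{-1}=(Q+\Sigma)\Lambda^{-1}(Q+\Sigma)\preceq2\tilde Q+2\Sigma.\]
By \eqref{eq:basic} it is enough to show that
\begin{equation}\label{eq:goal}
\cD_\ell(T;\tilde Q)\le R^3\|T\|^2+C\ell e^{-R/4}.
\end{equation}
For $0\le r\le\ell-1$, define the positive semidefinite forms
\[F_r(T)=\ell\binom{\ell-1}r\big\langle T,\big(Q'\otimes\tilde Q^{\otimes r}\otimes(Q-\tilde Q)^{\otimes(\ell-1-r)}\big)T\big\rangle.\]
By symmetry of $T$ and \eqref{eq:basic}, we have $\int\sum_rF_r(T)\,dt\le\|T\|^2$ and $\int\sum_rrF_r(T)\,dt=\cD_\ell(T;\tilde Q)$. So the terms with $r\le R^3$ contribute at most $R^3\|T\|^2$. Other terms occur only if $b\ge3$.

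For these we use convexity: $F_r(T)\le\|a\|_1\sum_{k\text{ active}}|a_k|F_r(w_k^{\otimes\ell})$. Fix an active $k$, and let $\pi=\|w_k\|_Q^2$ and $x=\|w_k\|_{\tilde Q}^2$. Then
\[\sum_{r>R^3}rF_r(w_k^{\otimes\ell})=\frac{d\pi^\ell}{dt}\cdot\E\big[Z\,\mathbf 1\{Z>R^3\}\big],\qquad Z\sim\mathrm{Binomial}(\ell-1,x/\pi).\]
While $\|w_k\|_\Sigma>\delta_{b-1}/2$, we have $\pi^\ell\le e^{-R/4}$. So these times contribute at most $\ell e^{-R/4}$ to the integral.

At all later times $\pi\ge1/2$, and the representative $p\in\cL_b$ of $k$ has started. This gives $\|w_p\|_{\Lambda^{-1}}\le\delta_{b+1}$, and so
\[\sqrt x=\|w_k-\Sigma w_k\|_{\Lambda^{-1}}\le\delta_{b+1}+\sqrt2\,\delta_{b+3}+\delta_{b-1}/2\le\delta_{b-1}.\]
Thus $\E Z\le2R^2$, and the expectation above is at most $\sum_{r>R^3}r(2R^2)^r/r!\le e^{-R}$. These times contribute at most $e^{-R}$. This proves \eqref{eq:goal}.
\end{proof}

\paragraph{Combining the two parts.}
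Define $S$ by
\[S_t^{-1}=\hat S_t^{-1}+\Sigma_t^{-1}/N.\]
Then $\frac12\Sigma_t\preceq S_t\preceq2I$, so $S$ is a resolution. Since $\cE(\Sigma)=\ln(\det\Sigma_0/\det\Sigma_1)\le CmN$, Lemma~\ref{lem:active} gives
\[\cE(S)\le Cm\ln R+Cm\le Cm\ln\ln\nu.\]
Also $S\preceq\hat S$ and $S\preceq N\Sigma$. By \eqref{eq:basic} and Lemma~\ref{lem:active},
\[\cD_\ell(T_\ell;S)\le2\cD_\ell(T_\ell^{\rm a};\hat S)+2N\cD_\ell(T_\ell^{\rm q};\Sigma)\le C\|T_\ell\|^2+CN\|T_\ell^{\rm q}\|^2+C\ell e^{-R/4}.\]
Multiply by $\kappa_\ell$ and sum. Lemma~\ref{lem:quiet} and the convergence of $\sum_\ell\ell\kappa_\ell$ give $\cD(S)\le C(\|f_*\|^2+\nu^{-4})$. \qed

\end{document}
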